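# A Computational Phase Transition for Average Treatment Effects with Many Confounders Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcome-independent missingness (OIM) allows a confounder to be missing because of its own value. Existing estimators of the average treatment effect (ATE) under OIM need a nonvanishing share of complete records. That share can disappear when many confounders are each occasionally missing. We study this regime with $n$ records, $p$ bounded and well-conditioned confounders, bounded outcomes with $s$-sparse linear regressions, and an unknown mechanism that hides each confounder with conditional probability at most $\epsilon\le 1/2$.

A constant treatment effect is always identified in this model, but the cost of computing it jumps when $\epsilon$ passes the order $s^{-1/2}$. If $\epsilon^2s$ is below a constant, a polynomial-time estimator has error $O(se^{2\epsilon s}\log(np)/\sqrt n)$. If $\epsilon^2s$ is above a larger constant and $p\ge s^3$, every statistical query estimator using $p^{c\epsilon s}$ queries of accuracy $p^{-c\epsilon s}$ has worst-case error bounded away from zero. The order of this exponent is optimal: in the same regime, linear programs of size $p^{O(\epsilon s)}$ attain error $(2s)^{O(\epsilon s)}\log(np)/\sqrt n$. With heterogeneous effects, the upper bounds acquire an additive identification error. No completeness condition or model for the mechanism is used.

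**Keywords:** Outcome-independent missingness; high-dimensional confounding; joint propensity score; statistical queries; statistical-computational gap

## 1 Introduction

An observational study is credible only if it adjusts for enough confounders. Yet each added survey item is another chance for nonresponse, and nonresponse often depends on the value withheld. If each of a thousand items is independently missing two percent of the time, a typical survey has no complete record.

Outcome-independent missingness is a leading assumption for confounders that are missing not at random (MNAR). It lets the response indicators depend on treatment and on all confounders, observed or not, but not further on the outcome (Bartlett et al., 2014). Yang et al. (2019) identify the ATE under OIM and a completeness condition. Li (2025) introduces weighting by a joint propensity score for treatment and response, and proposes double machine learning (Chernozhukov et al., 2018) to handle high-dimensional nuisance functions. Both papers bound the probability of a complete record away from zero. Li also takes convergence of the learned nuisances as a condition.

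We ask whether such learning is possible when complete records disappear. We use the sparse linear model, where polynomial-time treatment effect estimation is well understood for fully observed data (Belloni et al., 2014; Athey et al., 2018). Only $s$ unknown confounders enter each outcome regression, so only those need to be observed together. The difficulty is circular. Finding the usable records requires knowing the relevant confounders, and finding those confounders requires usable records.

We show that the cost of breaking this circle has a phase transition. For a constant effect, let $\gamma(\epsilon,s)$ be the smallest exponent for which $p^{\gamma}$ population moments, each known to accuracy $p^{-\gamma}$, permit consistent estimation as $p\to\infty$. Under the assumptions of Section 2, we prove

$$
\gamma(\epsilon,s)\le 8\quad\text{if }\epsilon^2s\le c,
\qquad\qquad
\gamma(\epsilon,s)\asymp\epsilon s\quad\text{if }\epsilon^2s\ge C .
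$$

Multiplying the missing rate by a constant thus moves the exponent from a bounded value to the order $\sqrt s$. For large $s$, this happens at an arbitrarily small missing rate.

The results add to three literatures. The first is the OIM literature, for which we give a polynomial-time estimator below the threshold. It restricts Li's joint propensity score to a small working set of confounders. This score need not be identified. Its existence guarantees that a semidefinite program in observed quantities is feasible, and any solution can replace it. The construction draws on balancing weights (Zubizarreta, 2015; Athey et al., 2018) and iterative hard thresholding (Blumensath and Davies, 2009).

The second concerns the limits of regression with missing covariates. When entries are missing completely at random, polynomial-time sparse regression is available at fixed missing rates (Loh and Wainwright, 2012; Wang et al., 2019). The closest result to ours is by Diakonikolas et al. (2025). For $d$-dimensional Gaussian regression with an adversary who sees the outcomes, they find a positive error floor and an information-theoretic breakdown at erasure rate $d^{-1/2}$. They also explain why recursion on residuals fails in their model. Under OIM that recursion can be repaired, the coefficients remain identified, and the square-root scale becomes a computational boundary. Verchand et al. (2026) prove statistical query gaps for Gaussian means and covariances under a different MNAR model, and find no large gap in their regression problem.

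The third concerns the complexity of learning functions of a few unknown variables. Our lower bound uses the orthogonality method of Blum et al. (1994) and a duality argument of the kind used by Dachman-Soled et al. (2015). Its new ingredient is a well-conditioned design in which about $1/\epsilon$ rarely missing confounders act as one frequently missing confounder. The matching upper bound combines a lifting in the style of Sherali and Adams (1990) with truncated inclusion-exclusion.

Section 2 states the model and Section 3 treats identification. Section 4 constructs the estimators, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Write $[p]=\{1,\ldots,p\}$, let $\mathbb P_n$ denote the sample average, and let $\|\cdot\|_{\max}$ be the largest absolute entry of a matrix. Throughout, $n,p\ge2$ and $1\le s\le p$. Positive constants $c,C$ depend only on the numbers $\eta,\kappa$ below and may change between occurrences.

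### 2.2 Framework and assumptions

Let $A\in\{0,1\}$ be the treatment, $Y(0),Y(1)\in[-1,1]$ the potential outcomes, and $Y=Y(A)$. The confounders are $X\in[-1,1]^p$. The indicator $R_j$ equals one when $X_j$ is observed, and $M_j=1-R_j$. For $I\subseteq[p]$, put
$$R^I=\prod_{j\in I}R_j,\qquad M^I=\prod_{j\in I}M_j .$$
Let $Z=(1,X^\top)^\top$, indexed by $0,\ldots,p$. Let $Z^*$ be $Z$ with missing entries replaced by zero, and let $D=Z-Z^*$. We observe $n$ independent copies of $\mathcal O=(A,Z^*,R,Y)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

Fix $\eta\in(0,1/4]$ and $\kappa\in(0,1/600]$, and let $\epsilon\in(0,1/2]$.

**Assumption 1.** *(Unconfoundedness)* $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$.

**Assumption 2.** *(Overlap)* $\eta\le P(A=1\mid X)\le1-\eta$.

**Assumption 3.** *(Outcome-independent missingness)* $\{Y(0),Y(1)\}\perp\!\!\!\perp R\mid(A,X)$.

**Assumption 4.** *(Itemwise positivity)* $P(R_j=0\mid A,X,(R_l)_{l\ne j})\le\epsilon$ *for every $j$.*

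**Assumption 5.** *(Sparse linear outcomes)* $\mathbb E[ZZ^\top]\succeq\kappa\,\mathrm{Id}$. *For $a=0,1$,*
$$\mu_a(X):=\mathbb E[Y(a)\mid X]=\alpha_a+\beta_a^\top X=:\theta_a^\top Z,$$
*where $\beta_a$ has at most $s$ nonzero entries and $\|\beta_1-\beta_0\|_1\le H$.*

Let $\mathcal P(\epsilon,s,H)$ be the set of laws satisfying these assumptions. The case $H=0$ means that the conditional average effect is constant. Put $\lambda=\epsilon s$, which bounds the expected number of missing confounders in each outcome regression. Estimators may use $(\epsilon,s,\eta,\kappa)$.

Assumption 4 replaces the lower bound on the probability of a complete record, which may now be as small as $(1-\epsilon)^p$. Neither treatment nor response is assumed to depend on $X$ in a sparse or smooth way.

We use two consequences repeatedly. The noise $\zeta=Y-\mu_A(X)$ satisfies $\mathbb E[\zeta\mid A,X,R]=0$. Also $\|\theta_a\|_2\le\kappa^{-1/2}$, because $|\mu_a|\le1$.

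### 2.3 Statistical queries

The lower bound uses the statistical query model (Kearns, 1998; Feldman et al., 2017).

**Definition 1.** *A query estimator with budget $\mathsf b$ adaptively chooses at most $\mathsf b$ functions $\varphi(\mathcal O)\in[-1,1]$. For each, it receives a number within $1/\mathsf b$ of $\mathbb E\varphi$. It may randomize and compute without limit. Its risk is $\mathbb E|\hat\tau-\tau|$ under the least favorable valid answers.*

This model describes procedures that use the data through approximate averages, such as moments, losses and gradients.

## 3 Identification

Itemwise positivity lets us compare records in which given items are missing with records in which they are present.

**Lemma 1.** *Let Assumption 4 hold, let $I\subseteq[p]$, and let $f\ge0$ be a function of $(A,X,(R_j)_{j\notin I})$. Then*
$$
\mathbb E[M^If]\le\epsilon^{|I|}\mathbb Ef,\qquad
\mathbb E[R^If]\ge e^{-2\epsilon|I|}\mathbb Ef,\qquad
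\mathbb E[M^If]\le(2\epsilon)^{|I|}\mathbb E[R^If].
$$

With overlap, the joint propensity score for a subset $T$ of confounders therefore satisfies
$$
e_{a,T}(X):=P(A=a,R^T=1\mid X)\ge\eta e^{-2\epsilon|T|}. \tag{1}
$$

**Proposition 1.** *In $\mathcal P(\epsilon,s,H)$, the coefficients $\theta_0,\theta_1$ are identified, and*
$$|\tau-(\theta_1-\theta_0)^\top\mathbb EZ^*|\le\epsilon H.$$
*For $H\le1$, two laws in this model have the same observed distribution and ATEs that differ by $\epsilon H/8$.*

Both statements are proved in S.1. A constant effect is thus identified at every missing rate we consider. For $H\le1$, the term $\epsilon H$ in the bounds below is necessary up to a constant.

## 4 Estimation

### 4.1 Successive correction

Both estimators share an outer loop. Split the sample into $\lceil\log_2n\rceil$ equal batches, setting aside any remainder. For each arm $a$, start from $\hat\theta=0$ and $r=\kappa^{-1/2}$. Repeat the following while a fresh batch remains and $r\ge r_*$, where $r_*$ is specified below.

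1. Let $T$ be the set of nonzero slopes of $\hat\theta$. Put
$$W=\mathbb I\{A=a\}R^T,\qquad \tilde Y=Y-\hat\theta^\top Z^*,\qquad \rho=\sqrt{3s}\,r.$$
2. Use the fresh batch to compute an estimate $\hat v$ of $\Delta=\theta_a-\hat\theta$.
3. Replace $\hat\theta$ by $\hat\theta+\hat v$, keeping only the intercept and the $s$ slopes of largest absolute value. Halve $r$.

The final estimate is $\hat\tau=(\hat\theta_1-\hat\theta_0)^\top\mathbb P_nZ^*$, truncated to $[-2,2]$.

If $\|\Delta\|_2\le r$, then $\|\Delta\|_1\le\rho$. On records with $W=1$,
$$
\tilde Y=\Delta^\top Z^*+\Delta^\top D+\zeta . \tag{2}
$$
The hidden term involves only the current error $\Delta$, so it shrinks as the estimate improves. OIM ensures that discarding the other records leaves the noise centered.

It remains to specify Step 2. Write $\widehat{\mathbb P}$ for the batch average and put $\delta_0=12\log(np)/\sqrt n$. If a program below is infeasible, set $\hat v=0$.

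### 4.2 A polynomial-time estimator below the threshold

Lemma 1 gives
$$\mathbb E(\Delta^\top D)^2\le\epsilon\|\Delta\|_2^2+\epsilon^2\|\Delta\|_1^2\le(\epsilon+3\epsilon^2s)\|\Delta\|_2^2 ,$$
which suggests the threshold. However, restricting to $W=1$ can distort the design by a factor exponential in $\lambda$, and $\lambda$ can be of order $\sqrt s$. We undo this distortion by weighting.

Let $B=e^{2\lambda}/\eta$ and $\delta=2B\delta_0$. Without using the outcomes in the batch, find weights $0\le\omega_i\le BW_i$ and a symmetric matrix $\Xi$ such that
$$
\begin{gathered}
\widehat{\mathbb P}[\omega M_j]\le\epsilon+\delta,\qquad
\widehat{\mathbb P}[\omega M_jM_l]\le\epsilon^2+\delta\quad(j\ne l),\\
\widehat{\mathbb P}[\omega Z^*Z^{*\top}]+\Xi\succeq\tfrac\kappa4\,\mathrm{Id},\qquad
\|\Xi\|_{\max}\le\epsilon^2+\delta .
\end{gathered}\tag{3}
$$
Then let
$$
\hat v\in\arg\min_{\|v\|_1\le\rho}\widehat{\mathbb P}\big[\omega(\tilde Y-v^\top Z^*)^2\big]. \tag{4}
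$$
Use $r_*=1536\sqrt{3s}\,\delta/\kappa$.

**Theorem 1.** *There is $c_1=c_1(\kappa)>0$ such that, if $\epsilon^2s\le c_1$, this estimator is computable in time polynomial in $(n,p)$ and*
$$
\sup_{\mathcal P(\epsilon,s,H)}\mathbb E|\hat\tau-\tau|\le\epsilon H+C\,s\,e^{2\epsilon s}\,\frac{\log(np)}{\sqrt n}.
$$

The proof is in S.3.

### 4.3 An estimator for every missing rate

Searching over all supports costs about $p^s$ operations. The next estimator uses the fact that a record rarely misses many more than $\lambda$ relevant confounders. Set
$$
t=\Big\lceil2\log_2\frac{384\,s\,e^{13\lambda}}{\eta\kappa}\Big\rceil,\qquad
\delta=7(2s)^t\sqrt{st/\kappa}\;\delta_0,\qquad r_*=(2s)^{3t}\delta .
$$
For each $I\subseteq[p]$ with $|I|\le t$, introduce variables $y_I\in\mathbb R$ and $\xi_I\in\mathbb R^{p+1}$. Their intended values are $y_I=\mathbb I\{I\subseteq S\}$ and $\xi_I=y_I\Delta$, where $S$ is the support of $\beta_a$. For $|J|\le t$, define the observable residual
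$$
G_J=WR^J\sum_{\substack{I\cap J=\emptyset\\|I|\le t-|J|}}(-1)^{|I|}M^I\big(y_{I\cup J}\tilde Y-\xi_{I\cup J}^\top Z^*\big).
$$
It is linear in the variables. Find any solution of
$$
y_\emptyset=1,\qquad 0\le y_{I\cup\{j\}}\le y_I,\qquad\sum_{j\notin I}y_{I\cup\{j\}}\le sy_I\qquad(|I|<t), \tag{5}
$$
$$
\|\xi_I\|_1\le\rho y_I\quad(|I|\le t),\qquad \xi_{\{j\},j}=\xi_{\emptyset,j}\quad(j\in[p]\setminus T), \tag{6}
$$
$$
\big|\widehat{\mathbb P}[G_JM^IZ_j^*]\big|\le y_J\big\{\rho\,2^{|J|-t}e^{2\lambda}(3\epsilon)^{|I|}+\delta\big\}
\qquad(|J|\le t,\ |I|\le2t,\ 0\le j\le p). \tag{7}
$$
Set $\hat v=\xi_\emptyset$.

**Theorem 2.** *For every $\epsilon\le1/2$, this estimator is computable in time $n^Cp^{Ct}$ and*
$$
\sup_{\mathcal P(\epsilon,s,H)}\mathbb E|\hat\tau-\tau|\le\epsilon H+(2s)^{Ct}\,\frac{\log(np)}{\sqrt n}.
$$
*Here $t\le C\{\epsilon s+\log(2s)\}$. If $\epsilon^2s\ge c_1$, then $t\le C\epsilon s$.*

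The proof is in S.4. For fixed $(\epsilon,s)$ and $H=0$, about $\log^3p$ records suffice for consistency as $p\to\infty$. The obstruction in the next section is therefore computational.

## 5 Computational lower bound

**Theorem 3.** *There are absolute constants $c_2,C_2>0$ with the following property. If $\epsilon^2s\ge C_2$ and $p\ge s^3$, every query estimator with budget at most $p^{c_2\epsilon s}$ has risk at least $1/1800$ at some law in $\mathcal P(\epsilon,s,0)$. The law can be chosen to have a binary outcome and binary confounders.*

The proof, in S.5, compares two explanations of the data. In one, treatment has an effect and entries are missing completely at random. In the other, treatment has no effect, and all confounding operates through missing entries in an unknown set of items. Treatment, response indicators and observed confounders have exactly the same joint law under both.

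For fixed $(\epsilon,s)$, define $\gamma(\epsilon,s)$ as the infimum of those $\gamma$ for which query estimators with budget $p^\gamma$ can have maximal risk over $\mathcal P(\epsilon,s,0)$ tending to zero as $p\to\infty$.

**Corollary 1.** *If $\epsilon^2s\le c_1$, then $\gamma(\epsilon,s)\le8$. If $\epsilon^2s\ge C_2$, then $c_2\epsilon s\le\gamma(\epsilon,s)\le C\epsilon s$.*

The proof, in S.6, implements both estimators through queries. The transition thus occurs within a single model of computation.

## 6 Conclusion

In the sparse linear model, OIM identifies a constant treatment effect even when complete records are exponentially rare. Below a missing rate of order $s^{-1/2}$, the effect can be estimated in polynomial time. Above that order, its query complexity is $p^{\Theta(\epsilon s)}$. Convergence of fast nuisance learners is therefore a substantive requirement in this setting, even when the outcome regression is correctly specified, sparse and linear.

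The results have limits. The lower bound covers statistical query algorithms, and is not a proof about all algorithms. The constants are far from optimized, and we do not locate the transition within $c_1<\epsilon^2s<C_2$. We also do not claim that either estimator has optimal sample size or variance.

## S Supplementary material

### S.1 Proofs for identification

*Proof of Lemma 1.* Given $(A,X)$ and the other indicators, $X_j$ is missing with probability at most $\epsilon$. It is observed with probability at least $1-\epsilon\ge e^{-2\epsilon}$, and the odds of being missing are at most $2\epsilon$. Apply these bounds to the coordinates in $I$ one at a time. □

*Proof of Proposition 1.* Suppose two laws in the model have the same observed distribution. Let $T$ be the union of the supports of their slopes in arm $a$. Both coefficient vectors solve
$$\mathbb E\big[\mathbb I\{A=a\}R^T(Y-\theta^\top Z^*)Z_j^*\big]=0,\qquad j\in T\cup\{0\}.$$
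By (1) and Assumption 5, the matrix of this system on $T\cup\{0\}$ is positive definite. Hence the vectors coincide. The bound on $\tau$ follows from $|\mathbb ED_j|\le\epsilon$.

For the last claim, let $A$ be a fair coin. Independently, let $X_1$ be missing with probability $\epsilon/4$, and observe all other confounders. Let the confounders be independent fair signs, except that $X_1$ has mean $\pm1/2$ when $A=0$ and $R_1=0$. Given $X$, independently draw sign-valued potential outcomes with means $\mu_0=0$ and $\mu_1=HX_1$. Both choices satisfy Assumptions 1–5 and give the same observed law. Their ATEs are $\pm\epsilon H/16$. □

### S.2 The outer loop

Each batch has at least $n/(6\log n)$ records. For $|\varphi|\le1$, Hoeffding's inequality gives
$$
P\big(|\widehat{\mathbb P}\varphi-\mathbb E\varphi|>x\delta_0\big)\le2(np)^{-12x^2}. \tag{S1}
$$
The same bound holds for independent summands that are not identically distributed. When analyzing a batch, we condition on all earlier batches.

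**Lemma S1.** *Suppose that, whenever $\|\Delta\|_2\le r$ and $r_*\le r\le\kappa^{-1/2}$, Step 2 gives $\|\hat v-\Delta\|_2\le r/4$ with probability at least $1-n^{-2}$. Then*
$$\mathbb E|\hat\tau-\tau|\le\epsilon H+C\sqrt s\,(r_*+n^{-1/2}).$$

*Proof.* Step 3 is a Euclidean projection onto a set containing $\theta_a$, so it at most doubles the error. Each successful round therefore preserves $\|\Delta\|_2\le r$. With probability at least $1-2/n$, both arms finish with
$$\|\hat\theta_a-\theta_a\|_1\le\sqrt{3s}\max\{r_*,\kappa^{-1/2}/n\}.$$
Before truncation,
$$
|\hat\tau-\tau|\le\sum_a\|\hat\theta_a-\theta_a\|_1+\big|(\theta_1-\theta_0)^\top(\mathbb P_nZ^*-\mathbb EZ^*)\big|+\epsilon H .
$$
The middle term has expectation at most $\|\beta_1-\beta_0\|_1/\sqrt n\le2\sqrt{s/(\kappa n)}$. On the failure event, the truncated error is at most 4. □

### S.3 Proof of Theorem 1

Choose $c_1$ so that $\epsilon^2s\le c_1$ implies $4\epsilon+24\epsilon^2s\le\kappa/192$. We may assume $24s\delta\le\kappa/192$. Otherwise $r_*>\kappa^{-1/2}$, so no round is run, and the claimed bound exceeds 4 for large $C$.

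**Feasibility.** Let $\omega^\circ=W/e_{a,T}(X)$. By (1), $0\le\omega^\circ\le BW$. Also $\mathbb E[\omega^\circ\mid X]=1$. Since $\omega^\circ M_j=0$ for $j\in T$, Lemma 1 gives
$$\mathbb E[\omega^\circ M_j]\le\epsilon,\qquad \mathbb E[\omega^\circ M_jM_l]\le\epsilon^2\quad(j\ne l).$$
From $ZZ^\top\preceq2Z^*Z^{*\top}+2DD^\top$, we obtain
$$
\mathbb E[\omega^\circ Z^*Z^{*\top}]+\mathbb E[\omega^\circ DD^\top]\succeq\tfrac\kappa2\,\mathrm{Id}.
$$
The second matrix has diagonal entries at most $\epsilon\le\kappa/4$. Its off-diagonal part $\Xi_0$ satisfies $\|\Xi_0\|_{\max}\le\epsilon^2$. Thus (3) holds for population averages with $\delta=0$.

By (S1), with probability at least $1-n^{-2}/2$, all batch averages in (3), evaluated at $\omega^\circ$, are within $\delta$ of their means. On this event, $\omega^\circ$ is feasible with
$$\Xi=\Xi_0+(\mathbb E-\widehat{\mathbb P})[\omega^\circ Z^*Z^{*\top}].$$

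**Contraction.** The computed weights do not use the outcomes in the batch. Given all its values of $(A,X,R)$, the noises are independent, centered and bounded by 2. Hence (S1) gives $\|\widehat{\mathbb P}[\omega\zeta Z^*]\|_\infty\le\delta$, except with probability $n^{-2}/2$.

Write $\|f\|_\omega^2=\widehat{\mathbb P}[\omega f^2]$ and $u=\hat v-\Delta$, so that $\|u\|_1\le2\rho$. Since $\Delta$ is feasible in (4), equation (2) gives
$$
\|u^\top Z^*\|_\omega^2\le2\widehat{\mathbb P}\big[\omega\,u^\top Z^*(\Delta^\top D+\zeta)\big]
\le\tfrac12\|u^\top Z^*\|_\omega^2+2\|\Delta^\top D\|_\omega^2+4\rho\delta .
$$
The constraints (3) imply
$$
\|\Delta^\top D\|_\omega^2\le\epsilon r^2+(\epsilon^2+\delta)\rho^2,\qquad
\|u^\top Z^*\|_\omega^2\ge\tfrac\kappa4\|u\|_2^2-4(\epsilon^2+\delta)\rho^2 .
$$
Combining these inequalities yields
$$
\tfrac\kappa4\|u\|_2^2\le(4\epsilon+24\epsilon^2s+24s\delta)r^2+8\sqrt{3s}\,\delta r. \tag{S2}
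$$
For $r\ge r_*$, the right side is at most $\kappa r^2/64$. Thus $\|u\|_2\le r/4$, and Lemma S1 gives the risk bound.

Finally, (3) and (4) are bounded convex programs of polynomial size. It suffices to solve them to inverse-polynomial accuracy, which affects only the constants. □

### S.4 Proof of Theorem 2

Let $S$ be the support of $\beta_a$ and $N_S=\sum_{j\in S}M_j$. Sums involving an index $I\cup J$ run over sets $I$ disjoint from $J$ with $|I\cup J|\le t$.

**Step 1: three inequalities.** Put $\psi_k=\sum_{I\subseteq S,\,|I|\le k}(-1)^{|I|}M^I$. The Bonferroni inequalities give
$$
|\psi_k-R^S|\le\binom{N_S}{k+1}\le2^{-k}3^{N_S}. \tag{S3}
$$
Since $3^{N_S}\le3^{|I|}\prod_{j\in S\setminus I}(1+2M_j)$, Lemma 1 gives
$$
\mathbb E[M^I3^{N_S}]\le(3\epsilon)^{|I|}e^{2\lambda}. \tag{S4}
$$
Induction on $i$ in (5) gives $\sum_{|I|=i}y_{I\cup J}\le y_Js^i/i!$. Consequently, for $x\ge0$,
$$
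\sum_Ix^{|I|}y_{I\cup J}\le y_Je^{xs},\qquad\sum_Iy_{I\cup J}\le y_J(2s)^t . \tag{S5}
$$

**Step 2: sampling error and feasibility.** The program uses only averages of the monomials
$$WR^JM^KZ_j^*Y\quad\text{and}\quad WR^JM^KZ_j^*Z_l^*,\qquad |J|\le t,\ |K|\le3t.$$
There are at most $2(p+1)^{4t+2}$ of them. By (S1), all their averages are within $\sqrt t\,\delta_0$ of their means with probability at least $1-n^{-2}$. We work on this event.

We have $1+\|\hat\theta\|_1+\rho\le7\sqrt{s/\kappa}$. Hence (S5) shows that, at every point satisfying (5) and (6),
$$
\big|(\widehat{\mathbb P}-\mathbb E)[G_JM^IZ_j^*]\big|\le y_J\delta. \tag{S6}
$$

The intended values of the variables satisfy (5) and (6). At these values, $G_J=0$ unless $J\subseteq S$, in which case
$$G_J=WR^J\psi_{t-|J|}(\Delta^\top D+\zeta).$$
Since $WR^S\Delta^\top D=0$ and the noise is conditionally centered, (S3) and (S4) give
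$$|\mathbb E[G_JM^IZ_j^*]|\le y_J\,\rho\,2^{|J|-t}e^{2\lambda}(3\epsilon)^{|I|}.$$
By (S6), the program is feasible. Moreover, every solution satisfies the population version of (7) with $2\delta$ in place of $\delta$. Fix any solution. Expectations below are over a new record.

**Step 3: errors on records that contain $S$.** Put $u_I=y_I\Delta-\xi_I$, so that $\|u_I\|_1\le2\rho y_I$. Let $Z^{(J)}$ be $Z^*$ with the entries in $J$ replaced by their true values. Define
$$
F_J=\sum_I(-1)^{|I|}M^Iu_{I\cup J}^\top Z^{(J)},\qquad\Omega_J=\sum_IM^Iy_{I\cup J}.
$$
The function $F_J$ does not depend on $(R_j)_{j\in J}$.

Let $\bar G_J=\mathbb E[G_J\mid A,X,R]$. Then $R^S\bar G_J=WR^SR^JF_J$, and both $|F_J|$ and $|\bar G_J|$ are at most $2\rho\Omega_J$. By (S3),
$$
\mathbb E[WR^SR^JF_J^2]\le\big|\mathbb E[G_J\psi_tF_J]\big|+4\rho^22^{-t}\,\mathbb E[\Omega_J^23^{N_S}]. \tag{S7}
$$

For the first term, note that $Z^{(J)}=Z^*$ wherever $G_J\ne0$. Expand $\psi_tF_J$ into the test functions in (7). For each $I$,
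$$\sum_{I'\subseteq S}(3\epsilon)^{|I\cup I'|}\le(6\epsilon)^{|I|}e^{3\lambda},$$
and $\psi_t$ has at most $(2s)^t$ terms. Together with (S5), this gives
$$
\big|\mathbb E[G_J\psi_tF_J]\big|\le2\rho y_J^2\big\{\rho\,2^{|J|-t}e^{11\lambda}+2\delta(2s)^{2t}\big\}.
$$

For the second term, fix $I$ and split another index set $I'$ into $I'\cap I$ and $I'\setminus I$. Then (S5) and the monotonicity in (5) give
$$\sum_{I'}(3\epsilon)^{|I'\setminus I|}y_{I'\cup J}\le2^{|I|}y_Je^{3\lambda}.$$
By (S4) and (S5),
$$
\mathbb E[\Omega_J^23^{N_S}]\le e^{5\lambda}y_J\sum_I(6\epsilon)^{|I|}y_{I\cup J}\le e^{11\lambda}y_J^2 .
$$
Since $\rho\ge r_*\ge2^t(2s)^{2t}\delta$, inequality (S7) becomes
$$
\mathbb E[WR^SR^JF_J^2]\le10\,\rho^2y_J^2\,2^{|J|-t}e^{11\lambda}. \tag{S8}
$$

**Step 4: inversion.** Grouping terms by $K=I\cup J$ gives
$$
\sum_{|J|\le t}M^JF_J=\sum_{|K|\le t}M^K\sum_{J\subseteq K}(-1)^{|K\setminus J|}u_K^\top Z^{(J)} .
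$$
The vector $Z^{(J)}$ is affine in the indicator vector of $J$. The inner sum therefore vanishes when $|K|\ge2$, leaving
$$u_\emptyset^\top Z^*+\sum_jM_ju_{\{j\},j}X_j.$$
When $WR^S=1$, every missing index $j$ lies outside $S\cup T$. For such $j$ we have $\Delta_j=0$, and (6) gives $u_{\{j\},j}=u_{\emptyset,j}$. Hence
$$
WR^S\,u_\emptyset^\top Z=\sum_{\substack{|J|\le t\\J\cap(S\cup T)=\emptyset}}WR^SM^JF_J .
$$
Apply the third inequality of Lemma 1 to $f=WR^S|F_J|$. Then Cauchy–Schwarz, (S8) and (S5) yield
$$
\mathbb E\big[WR^S|u_\emptyset^\top Z|\big]\le\sqrt{10}\,\rho\,2^{-t/2}e^{11\lambda/2}\sum_J(2\sqrt2\,\epsilon)^{|J|}y_J\le4\rho\,2^{-t/2}e^{9\lambda}.
$$
By (1), Assumption 5 and $|u_\emptyset^\top Z|\le2\rho$, the left side is at least $\eta e^{-4\lambda}\kappa\|u_\emptyset\|_2^2/(2\rho)$. Thus
$$
\|\hat v-\Delta\|_2^2\le\frac{24\,s\,e^{13\lambda}}{\eta\kappa}\,2^{-t/2}r^2\le\frac{r^2}{16}.
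$$

Lemma S1 now gives the risk bound. The linear program has $p^{O(t)}$ variables and constraints. If $\epsilon^2s\ge c_1$, then $\log(2s)\le2\sqrt s\le C\epsilon s$, which proves the last claim. □

### S.5 Proof of Theorem 3

#### S.5.1 A cancellation lemma

We use one consequence of hypercontractivity: a polynomial $f$ of degree at most $j$ in independent fair signs satisfies $\|f\|_2\le e^j\|f\|_1$ (O'Donnell, 2014, Theorem 9.22).

Let $w_1,\ldots,w_d$ be independent, with $P(w_i=0)=1/8$ and $P(w_i=1)=P(w_i=-1)=7/16$. Put
$$V=\sum_iw_i,\qquad N=\#\{i:w_i=0\},\qquad t_0=\lfloor d/2^{19}\rfloor.$$

**Lemma S2.** *Let $d$ exceed an absolute constant, and let $|z|\le d/128$. There is a permutation-invariant function $\Phi_z(w)$ such that:*

*(a) $|\Phi_z|\le N/2$;*

*(b) setting one entry of $w$ to zero changes $\Phi_z$ by at most $3/2$;*

*(c) $\mathbb E[V+\Phi_z\mid(w_i)_{i\in J}]=z$ whenever $|J|\le t_0$.*

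*Proof.* Let $\Phi^0$ be $z-V$ truncated to $[-N/4,N/4]$, and put $g=V+\Phi^0-z$. Then $|g|\le2d$, and $g=0$ when $N\ge d/16$ and $|V|\le d/128$. By Hoeffding's inequality, the complementary event has probability at most $3e^{-d/2^{15}}$. Hence $\|g\|_2\le4d\,e^{-d/2^{16}}$.

Let $\mathcal F$ be the span of all functions of at most $t_0$ coordinates. Each $w_i$ can be generated from four fair signs, so $\|f\|_2\le e^{4t_0}\|f\|_1$ on $\mathcal F$. For large $d$, Cauchy–Schwarz gives
$$
|\mathbb E[gf]|\le\tfrac18\|f\|_1,\qquad
\mathbb E\big[|f|\,\mathbb I\{N=0\}\big]\le(7/8)^{d/2}e^{4t_0}\|f\|_1\le\tfrac12\|f\|_1 .
$$
Therefore $|\mathbb E[gf]|\le\frac14\mathbb E[|f|\,\mathbb I\{N\ge1\}]$ for all $f\in\mathcal F$.

By Hahn–Banach, there is a function $h$ that vanishes on $\{N=0\}$, satisfies $|h|\le1/4$, and has $\mathbb E[hf]=\mathbb E[gf]$ for all $f\in\mathcal F$. Averaging over permutations makes $h$ invariant.

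Set $\Phi_z=\Phi^0-h$. Part (a) follows from the bounds on $\Phi^0$ and $h$. For (b), $\Phi^0$ changes by at most 1 and $h$ by at most $1/2$. For (c), $V+\Phi_z-z=g-h$ is orthogonal to $\mathcal F$. □

#### S.5.2 The reference law

Let $m$ be the smallest odd integer with $m\ge120/\epsilon$, so that $m\le124/\epsilon$. Put
$$
\ell=300m,\qquad k=\ell\Big\lfloor\frac s{\ell m}\Big\rfloor,\qquad d=k-k/\ell .
$$
For large $C_2$, the condition $\epsilon^2s\ge C_2$ ensures $s\ge\ell m$. Then $km\le s$ and $k\ge\epsilon s/248$. Increasing $C_2$ if needed, Lemma S2 applies and $t_0\ge c\epsilon s$ for an absolute constant $c$.

Choose a prime $Q\in[p/(2s),p/s]$. Since $p\ge s^3$, we have $Q\ge\max(k,\sqrt p)$. Form $kQ$ disjoint blocks of $m$ confounders, with $Q$ blocks of each type $i\in[k]$. Any remaining confounders are independent fair signs and are always observed.

Choose $q\le1/m$ such that
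$$
\tfrac{m+1}2\,q(1-q)^{m-1}=\tfrac18 . \tag{S9}
$$
This is possible because the left side is zero at $q=0$ and exceeds $1/(2e)$ at $q=1/m$.

Define a law $P_0$ as follows.

1. Draw a fair sign $U$, and draw $A$ with $P(A=1\mid U)=1/2+U/4$. Then $\mathbb E[U\mid A]=A-1/2$.
2. Independently draw $L$ uniformly from $[\ell]$. Call a block *active* if its type is congruent to $L$ modulo $\ell$.
3. Give each block $b$ an independent fair sign $\sigma_b$. If $b$ is active, set all its entries to $\sigma_b$. Otherwise draw it uniformly from the sign vectors with sum $\sigma_b$.
4. Hide each entry of each block independently with probability $q$.
5. Independently draw sign-valued potential outcomes with means $\mu_a=(a-1/2)/600$.

Under $P_0$, the ATE is $1/600$.

Call an inactive block *ambiguous* if exactly one entry is missing and its observed entries sum to zero. By (S9), given $(L,U,A,X)$, the inactive blocks are independently ambiguous with probability $1/8$.

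Let $\mathcal G$ be generated by $(L,U,A,R)$ and all confounders except the missing entries of ambiguous blocks. Both completions of an ambiguous block are equally likely. Given $\mathcal G$, the signs of the ambiguous blocks are therefore independent and fair.

#### S.5.3 The alternative laws

Let $S$ consist of one block of each type, so that $d$ of its blocks are inactive. For each inactive block of $S$, put $w_b=0$ if it is ambiguous and $w_b=\sigma_b$ otherwise. Under $P_0$, given $(L,U)$ and the active blocks, $w$ has the law in Lemma S2. Define
$$
\Gamma=m\sum_{b\in S\text{ active}}\sigma_b,\qquad z=\frac{kU}{300}-\Gamma .
$$
Since $|\Gamma|\le km/\ell=k/300$, we have $|z|\le k/150\le d/128$.

Let $\vartheta=\Phi_z(w)/N$, with $\vartheta=0$ if $N=0$. Then $|\vartheta|\le1/2$. Define the law $P_S$ of $(L,U,A,X,R)$ by the density
$$
\Lambda=\prod_{b\in S\text{ ambiguous}}(1+\vartheta\sigma_b)
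$$
with respect to $P_0$. Because $\mathbb E_0[\Lambda\mid\mathcal G]=1$, this is a probability law that agrees with $P_0$ on $\mathcal G$.

Given $X$, independently draw sign-valued potential outcomes with common mean
$$\mu_0(X)=\mu_1(X)=\frac1{2k}\sum_{b\in S}\sum_{j\in b}X_j.$$
The double sum has absolute value at most $d+k/300<2k$, so this is a valid mean. It involves $km\le s$ confounders, and the ATE is zero. Moreover,
$$
g_S:=\mathbb E_S[Y\mid\mathcal G]-\frac U{600}=\frac{V+\Phi_z(w)-z}{2k}. \tag{S10}
$$

#### S.5.4 Verification of the assumptions

Assumptions 1 and 3 hold by construction. Assumption 2 holds because $\Lambda$ does not involve $A$, so $P_S(A=1\mid U,X)\in[1/4,3/4]$.

**Itemwise positivity.** Fix $(L,U,A,X)$ and change one response indicator. This changes the ambiguity of at most one block. Suppose it changes a block in $S$. Let $(N,\vartheta,\Phi)$ and $(N+1,\vartheta',\Phi')$ be the values in the two states. By Lemma S2,
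$$N|\vartheta'-\vartheta|=|\Phi'-\Phi-\vartheta'|\le2 .$$
The product of the $N$ common factors of $\Lambda$ thus changes, in either direction, by a ratio of at most $(1+2|\vartheta'-\vartheta|)^N\le e^4$. The extra factor lies in $[1/2,3/2]$. Hence the conditional odds of a missing entry are at most
$$
2e^4\frac q{1-q}\le\frac{110}{m-1}\le\epsilon .
$$
Averaging the conditional probability over $(L,U)$ gives Assumption 4. It also holds under $P_0$, since $q\le\epsilon$.

**The eigenvalue bound.** Under $P_0$, ambiguity is independent of $X$ given $L$. The density $\Lambda$ depends only on $(L,U)$, the block signs and the ambiguity indicators. Hence, given $(L,U)$ and the block signs, the confounders have the same law under $P_S$ as under $P_0$.

Write $v\in\mathbb R^p$ as $v^\parallel+v^\perp$. Here $v^\parallel$ equals the block average $v_b$ on each block $b$ and is zero elsewhere. Given $(L,U)$ and the signs, $(v^\perp)^\top X$ has mean zero. Distinct entries of an inactive block have mean product $-1/m$. It follows that
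$$
\mathbb E_S(v_0+v^\top X)^2\ge\mathbb E_S\{v_0+(v^\parallel)^\top X\}^2+(1-1/\ell)\|v^\perp\|_2^2 .
$$

Now condition on $(L,U)$ and the signs of all active blocks. By permutation invariance and Lemma S2(c) with $J=\emptyset$, each inactive sign in $S$ has conditional mean $z/d$. Inactive signs outside $S$ have mean zero. Let $\bar v_L$ be the average of $v_b$ over the inactive blocks of $S$. The conditional mean of $v_0+(v^\parallel)^\top X$ is
$$
v_0+m\sum_{b\notin S\text{ active}}v_b\sigma_b+m\sum_{b\in S\text{ active}}(v_b-\bar v_L)\sigma_b+\frac{km}{\ell}\,\bar v_LU .
$$
Given $L$, the signs in this display are independent and fair. There are $k/\ell\ge1$ active blocks in $S$, and $v_b^2\le2(v_b-\bar v_L)^2+2\bar v_L^2$. The second moment of the display, given $L$, is therefore at least
$$v_0^2+\frac{m^2}2\sum_{b\text{ active}}v_b^2.$$
Averaging over $L$ gives $v_0^2+\|v^\parallel\|_2^2/600$. Jensen's inequality now yields $\mathbb E_S[ZZ^\top]\succeq\mathrm{Id}/600$. The same calculation, with $\bar v_L$ replaced by zero, applies to $P_0$.

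All the constructed laws therefore belong to $\mathcal P(\epsilon,s,0)$.

#### S.5.5 Counting queries

Label the blocks of each type by $\mathbb F_Q$. A polynomial $f$ over $\mathbb F_Q$ of degree at most $t_0$ selects block $f(i)$ of type $i$. This gives a family $\mathcal S$ of $Q^{t_0+1}\ge p^{(t_0+1)/2}$ sets, any two of which share at most $t_0$ blocks.

Take distinct $S,S'\in\mathcal S$. Under $P_0$, given $(L,U)$ and the values and response indicators of the shared blocks, $g_S$ and $g_{S'}$ are independent. Each has conditional mean zero: condition further on its active blocks, which fixes $z$, and apply Lemma S2(c). The functions $g_S$ are thus orthogonal in $L^2(P_0)$. They also satisfy $|g_S|\le2$.

Since $Y$ is a sign, any query can be written as $\varphi=\varphi_0+Y\varphi_1$, where $\varphi_0,\varphi_1$ are functions of $(A,Z^*,R)$ and $|\varphi_1|\le1$. Both are $\mathcal G$-measurable. Also $\mathbb E_0[Y\varphi_1]=\mathbb E_0[U\varphi_1]/600$, because $\mathbb E_0[U\mid A,Z^*,R]=A-1/2$. By (S10),
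$$
\mathbb E_S\varphi-\mathbb E_0\varphi=\mathbb E_0[g_S\varphi_1].
$$
Bessel's inequality bounds the sum of the squares of these differences by 4. Thus at most $4p^{t_0/4}$ sets give a difference larger than $p^{-t_0/8}$ in absolute value.

Consider an estimator with budget at most $p^{t_0/8}$. Answer each query by $\mathbb E_0\varphi$ when that answer is valid, and by the true expectation otherwise. Fix the estimator's random seed, and let $\hat\tau_0$ be its output under $P_0$. The same output occurs under all but at most $4p^{3t_0/8}\le|\mathcal S|/2$ of the alternatives.

The risk under $P_0$ is therefore at least $\mathbb E|\hat\tau_0-1/600|$, and the average risk over $\mathcal S$ is at least $\frac12\mathbb E|\hat\tau_0|$. If $\mathfrak r$ is the maximal risk, the triangle inequality gives $3\mathfrak r\ge1/600$. Since $t_0\ge c\epsilon s$, the theorem follows. □

### S.6 Proof of Corollary 1

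The lower bound follows from Theorem 3. For the upper bounds, fix $(\epsilon,s)$ and let $p\to\infty$. Since $H=0$, we may output the difference of the two estimated intercepts.

**Above the threshold.** The proof in S.4 uses the data only through the monomial averages in its Step 2. Replace these by query answers of accuracy $1/p$, and replace $\sqrt t\,\delta_0$ by $1/p$ in the definition of $\delta$. Then $r_*\to0$, and $O(\log p)$ rounds use $p^{O(t)}$ queries. Hence $\gamma\le Ct\le C\epsilon s$.

**Below the threshold.** Let $\mathcal C$ be the convex set of matrix pairs
$$\big(\mathbb E[\omega Z^*Z^{*\top}],\ \mathbb E[\omega MM^\top]\big),$$
where $\omega$ ranges over functions of $(A,Z^*,R)$ with $0\le\omega\le BW$. Let $\mathcal K$ be the closed convex set of pairs that satisfy (3) with $\delta=0$ for some $\Xi$. By S.3, the weight $\mathbb E[\omega^\circ\mid A,Z^*,R]$ shows that $\mathcal C$ meets $\mathcal K$.

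A linear function on $\mathcal C$ has the form $\mathbb E[\omega\phi]$ for a known function $\phi$. It is minimized exactly by $\omega=BW\,\mathbb I\{\phi<0\}$. We can therefore apply the Frank–Wolfe method (Jaggi, 2013) to $F=\frac12\operatorname{dist}(\cdot,\mathcal K)^2$, evaluating the gradient at queried moments. This function is convex and its gradient is 1-Lipschitz.

The Euclidean diameter of $\mathcal C$ is $d_0=O(p)$. Queries of accuracy $p^{-5}$ give Euclidean error $e_0=O(p^{-4})$. With step sizes $h_j=2/(j+2)$, the objective values satisfy
$$F_{j+1}\le(1-h_j)F_j+h_jd_0e_0+h_j^2d_0^2/2.$$
Induction gives $F_j\le2d_0^2/(j+2)+d_0e_0$ for $j\ge1$. After $p^5$ steps, the distance to $\mathcal K$ is $O(p^{-3/2})$. For large $p$, the population version of (3) then holds with $\delta=1/p$.

Now solve (4) using queried moments. They determine its objective, up to an additive constant, within $O(p^{-5})$ on the feasible set. The noise term has population mean zero, so (S2) holds with an additional $O(p^{-5})$ on the right. For large $p$, every round with $r\ge p^{-1/3}$ therefore succeeds. The final error tends to zero, and the total number of queries is $O(p^7\log p)$. Thus $\gamma\le8$. □
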